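# Risk Measures and Learnability: Tail Additivity and Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent risk measures make learning sensitive to the tail of the loss, yet the available guarantees assume that this tail is absent or light. We determine which law invariant coherent risk measures can be minimized from samples when the loss is only known to have bounded risk. The answer is a single axiom, *tail additivity*: a rare loss must earn no diversification benefit. If it holds, mini-batch gradient descent solves all convex Lipschitz problems with a sample size independent of the dimension. If it fails, no algorithm solves even one-dimensional absolute error regression.

All spectral risk measures satisfy the axiom. An $f$-divergence ball satisfies it exactly when $f$ is rapidly varying, which excludes the Kullback–Leibler and $\chi^2$ balls. We also characterize the rearrangement invariant spaces that carry a learnable risk measure, and those that allow a polynomial rate. Among all risk measures with a given concave upper probability, the spectral one is the easiest to learn, up to logarithms. For strongly tail-sensitive upper probabilities, the optimal rate forces the space to be the Lorentz space.

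## 1 Introduction

A learner who cares about robustness or fairness may aggregate losses with a coherent risk measure in place of the expectation. Fröhlich and Williamson (2024) organized the possible choices using rearrangement invariant (ri) Banach spaces. Each law invariant coherent risk measure is a norm on such a space, its *natural domain*. The risk measures fall into strata according to their *fundamental function* $\phi$, which records the upper probability of events. The most pessimistic member of each stratum is a spectral risk measure.

Those authors conjectured that greater tail sensitivity makes estimation harder, and left open how the difficulty depends on $\phi$ (their Section 6.5). Behind this lies a more basic question: with which risk measures can one learn at all? We answer it on the natural domain, and under every stronger moment assumption given by an ri norm.

### 1.1 Estimating and Comparing

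No risk measure can be estimated uniformly over the unit ball of its natural domain. The losses $0$ and $\chi_A/\phi(P(A))$ have risks $0$ and $1$, and $n$ samples cannot tell them apart when $P(A)\ll 1/n$. This is the argument of Bahadur and Savage (1956).

For the expectation, this does not obstruct learning, because a learner only needs to compare predictors. In absolute error regression with bounded predictions, a huge label adds nearly the same amount to every loss, and that amount cancels by linearity. A risk measure is only subadditive. An event that is never observed can therefore decide which predictor is best.

Earlier work avoids this difficulty by making the risk itself estimable. For bounded losses, Kania (2026) shows that uniform estimation is possible exactly when $\phi(0+)=0$. Duchi and Namkoong (2021), Levy et al. (2020) and Leqi et al. (2022) give learning guarantees for bounded losses; see also Li (2026) on divergence balls. Bartl and Tangpi (2020), Holland and Haress (2021), Mehta et al. (2022) and Mulumudi et al. (2026) allow unbounded losses with additional moments. Krätschmer et al. (2014) prove consistency at a fixed distribution on Orlicz spaces. None of these results decides learnability on the natural domain.

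### 1.2 Contributions

Our main result is that learnability is equivalent to tail additivity, an asymptotic form of comonotonic additivity (Section 3). Whenever learning is possible, ordinary mini-batch gradient descent achieves it.

We then decide the criterion for the standard families (Section 4). In every stratum with $\phi$ concave, $\phi(0+)=0$ and more than one member, the most pessimistic risk measure is learnable and the most optimistic one is not. So the fundamental function does not determine the difficulty of learning.

Next we characterize learnability up to equivalence of norms (Section 5). The space must be an $\ell^1$-sum of layers, and the spacing of the layers governs the rate. Finally, we identify the best rate in each stratum and show when it singles out the Lorentz space (Section 6). Longer proofs are in Appendix A.

## 2 Risk Measures and Learning Problems

### 2.1 The Natural Domain

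We work on $[0,1]$ with Lebesgue measure $P$. For $X\ge0$, let $X^*$ be its decreasing rearrangement, set to $0$ on $[1,\infty)$. All ri norms have the Fatou property and satisfy $\|1\|=1$.

The fundamental function of an ri norm is $\phi(t)=\|\chi_{[0,t)}\|$. It is nondecreasing, and $\psi(t):=\phi(t)/t$ is nonincreasing. For $X\geq0$, $0<t\le1$ and $\lambda\ge1$ we have (Bennett and Sharpley, 1988, Chapters 2 and 3)

$$
\psi(t)\int_0^tX^*\le\|X\|\le\int_0^\infty\phi(P(X>x))\,dx,\qquad \|X^*(\cdot/\lambda)\|\le\lambda\|X\|. \tag{1}
$$

By a *risk measure* we mean a law invariant functional $R$ on $\mathcal L^\infty$ that is monotone, subadditive, positively homogeneous and translation equivariant. It automatically has the Fatou property (Jouini et al., 2006). We extend it to variables bounded from below by $R(X)=\lim_{K\to\infty}R(X\wedge K)$. Then $\|X\|_R=R(|X|)$ is an ri norm, and its space $\mathcal R$ is the natural domain of $R$.

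Let $\Phi_{0+}$ be the set of concave nondecreasing $\phi$ with $\phi(0)=\phi(0+)=0$ and $\phi(1)=1$. The *spectral* risk measure $R_\phi$ is given for $X\ge 0$ by

$$R_\phi(X)=\int_0^1X^*\phi'=\int_0^\infty\phi(P(X>x))\,dx .$$

It is additive on comonotone pairs, and its natural domain is the Lorentz space $\Lambda_\phi$.

Given $m$ independent observations of $X$, let $\hat X_m$ be the step function taking these values on $m$ equal cells. The empirical risk is $\hat R_m(X)=R(\hat X_m)$.

### 2.2 Learnability

A moment assumption is an ri space $\mathcal X$ with $\|\cdot\|_{\mathcal X}\ge\|\cdot\|_R$. Every ri space contained in $\mathcal R$ has such an equivalent norm. The weakest assumption is $\mathcal X=\mathcal R$.

**Definition 1.** A *problem* is a random function $\ell:\Theta\to[0,\infty)$, together with a point $\theta_0\in\Theta$, such that

$$\|\ell(\theta_0)\|_{\mathcal X}\le2,\qquad|\ell(\theta)-\ell(\theta_0)|\le1\quad\forall\theta\in\Theta .$$

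It is *convex* if $\Theta\subset\mathbb R^d$ is compact and convex with diameter at most $1$, and $\ell$ is convex and $1$-Lipschitz.

Other constants reduce to these by rescaling. We assume that suprema over $\Theta$ are measurable. A possibly randomized learner sees $n$ independent copies of $\ell$ and returns $\hat\theta$. With $F(\theta)=R(\ell(\theta))$, its excess risk is $\mathbb EF(\hat\theta)-\inf F$. We use two minimax excess risks.

- $\mathfrak M_n(R,\mathcal X)$ is the minimax excess risk over convex problems, maximized over $d$, $\Theta$ and $\theta_0$.
- $\mathfrak m_n(R,\mathcal X)\le\mathfrak M_n(R,\mathcal X)$ is the minimax excess risk for *scalar regression*. Here $\ell(\theta)=|y-\theta x|$ on $\Theta=[0,1]$, with $|x|\le1$ and $\|y\|_{\mathcal X}\le2$.

We omit $\mathcal X$ when it equals $\mathcal R$, and call $R$ *learnable* if $\mathfrak M_n(R)\to0$.

We need two standard tools. The first is projected stochastic subgradient descent with averaging (Nemirovski et al., 2009). Suppose the stochastic gradients have second moment at most $v^2$ and mean within distance $\beta$ of a subgradient. On a domain of diameter at most $1$, the excess after $T$ steps is at most

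$$\beta+v/\sqrt T. \tag{2}$$

The second is Le Cam's two-point method. Let two scalar regression problems have excess risk functions $e_0,e_1$, and let their $n$-sample laws be within total variation distance $1/2$. The samples can be coupled to agree with probability at least $1/2$, so

$$\min_\theta\,[e_0(\theta)+e_1(\theta)]\le4\,\mathfrak m_n(R,\mathcal X). \tag{3}$$

This gives a lower bound in terms of the fundamental function alone.

**Lemma 2.** If $R$ has fundamental function $\phi$, then $\mathfrak m_n(R,\mathcal X)\ge r_n(\phi)/40$, where

$$r_n(\phi):=\sup_{1/n\le t\le1}\frac{\phi(t)}{\sqrt{nt}}\ \ge\ \phi(1/n).$$

**Proof.** Let $p=\sin^2\alpha$ and $p'=\sin^2\alpha'$, where $\alpha,\alpha'\in[0,\pi/2]$ and $|\alpha-\alpha'|\le1/(2\sqrt n)$. The corresponding $n$-fold Bernoulli laws are within total variation distance $\sqrt{1-\cos^{2n}(\alpha-\alpha')}\le1/2$.

Take $y=1$ and $x=c-\chi_A$, where $c=(\phi(p)+\phi(p'))/2$ and $P(A)\in\{p,p'\}$. The risk is $1+\theta(\phi(P(A))-c)$, so (3) gives $|\phi(p)-\phi(p')|\le8\mathfrak m_n$. For $t\ge1/n$, at most $\pi\sqrt{nt}+1\le5\sqrt{nt}$ such steps lead from $0$ to $t$. ∎

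## 3 Tail Additivity

### 3.1 The Characterization

The nonnegative quantity $R(Y)+R(Z)-R(Y+Z)$ is the benefit of diversifying between $Y$ and $Z$. We ask that it vanish when $Y$ is bounded and $Z$ is rare.

**Definition 3.** Let

$$\tau(t)=\sup\{R(Y)+R(Z)-R(Y+Z):\ 0\le Y\le1,\ Z\ge0,\ \|Z\|_{\mathcal X}\le1,\ P(Z>0)\le t\}.$$

We call $R$ *tail additive on $\mathcal X$* if $\tau(t)\to0$ as $t\downarrow0$. For $\mathcal X=\mathcal R$ we simply say *tail additive*.

Taking $Z=\chi_A$ and $Y=1-Z$ gives $\tau(t)\ge\phi(t)-t$. So tail additivity implies $\phi(0+)=0$. For $\mathcal X=\mathcal L^\infty$ we also have $\tau\le\phi$, and the condition reduces to Kania's.

Identities of this kind are familiar in analysis from the lemma of Brezis and Lieb (1983) and the properties $(m_p)$ of Kalton and Werner (1995). Here the identity has a statistical meaning. Write

$$\operatorname{Rad}_n=\mathbb E\sup_\theta\Big|\frac1n\sum_{i=1}^n\varepsilon_i\big(\ell_i(\theta)-\ell_i(\theta_0)\big)\Big|$$

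for the Rademacher complexity of a problem.

**Theorem 4.** For every risk measure $R$ and moment assumption $\mathcal X$, the following are equivalent.

1. $R$ is tail additive on $\mathcal X$.
2. $\mathfrak m_n(R,\mathcal X)\to0$.
3. $\mathfrak M_n(R,\mathcal X)\to0$.
4. Stochastic subgradient descent on $\theta\mapsto\hat R_m(\ell(\theta))$, with fresh batches of size $m=\lfloor\sqrt n\rfloor$, has excess risk tending to $0$ uniformly over all convex problems.
5. For each $\eta>0$ there is $\delta>0$ such that every problem and sample size with $\operatorname{Rad}_n+n^{-1/2}\le\delta$ satisfy
$$\mathbb E\sup_\theta\Big|\big[\hat R_n(\ell(\theta))-\hat R_n(\ell(\theta_0))\big]-\big[F(\theta)-F(\theta_0)\big]\Big|\le\eta .$$

Statement 5 does not require convexity. It shows that empirical risk minimization has excess risk at most $2\eta$, even when the risk of the selected predictor cannot be estimated. The proof rests on two lemmas.

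### 3.2 Hiding a Rare Loss

A learner cannot react to a loss that it never sees. If it succeeds anyway, that loss must enter the risk almost additively.

**Lemma 5.** Let $Y\ge0$ be bounded, and let $0\le Z\in\mathcal X$ satisfy $P(Z>0)\le1/(2n)$. For every integer $j\ge1$,

$$R(Y+Z)\ge R(Z)+(1-2^{-j})R(Y)-4j\,\mathfrak m_n(R,\mathcal X)\max\{\|Y\|_\infty,\|Z\|_{\mathcal X}\}.$$

**Proof.** By homogeneity, assume that the maximum is $1$. Put

$$g(\theta)=R(Z+\theta Y)-R(Z)-\theta R(Y),\qquad\Gamma(\lambda)=\min_{0\le\theta\le1}\,[g(\theta)+\lambda\theta].$$

Fix $\lambda\in[0,R(Y)]$. Consider scalar regression with $x=R(Y)-\lambda-Y$, and with either $y=1$ or $y=1+Z$. In both cases $|x|\le1$ and $y-\theta x\ge0$. The excess risk functions are

$$e_0(\theta)=\lambda\theta,\qquad e_1(\theta)=g(\theta)+\lambda\theta-\Gamma(\lambda).$$

The two samples agree with probability at least $1/2$. Hence (3) gives $\Gamma(2\lambda)-\Gamma(\lambda)\le4\mathfrak m_n$.

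Monotonicity of $R$ gives $\Gamma(R(Y))=0$. Summing over $\lambda=2^{-i}R(Y)$ for $i=1,\dots,j$ yields

$$-4j\,\mathfrak m_n\le\Gamma(2^{-j}R(Y))\le g(1)+2^{-j}R(Y).\qquad∎$$

### 3.3 Clipping the Common Part of the Loss

For the converse, we would like to cut a loss into a bounded part and a rare part. Tail additivity does not apply directly, since the bounded part grows as the cut moves up. We therefore first find a wide range of values that carries almost no risk. Write $D(X,Y)=R(X+Y)-R(X)$.

**Lemma 6.** Let $R$ be tail additive on $\mathcal X$, and let $B,\eta>0$. There is $K$ such that

$$|D(X,Y)-D(X\wedge K,Y)|\le\eta$$

whenever $X\ge0$, $\|X\|_{\mathcal X}\le B$ and $|Y|\le1$.

**Proof.** Take an integer $N\ge(4B+4)/\eta$. Choose $B=K_0<K_1<\dots<K_N=K$ such that $(K_j+2)\,\tau(B/K_{j+1})\le1/N$. Since $\mathbb EX\le B$, Markov's inequality and homogeneity give

$$R(V+Z)\ge R(V)+R(Z)-1/N\quad\text{if }0\le V\le K_j+2\text{ and }0\le Z\le(X-K_{j+1})^+. \tag{4}$$

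Let $L_j=X\wedge K_{j+1}-X\wedge K_j$ for $0\le j<N$. Applying (4) with index $j+1$ gives

$$R(L_j+L_{j+2}+\cdots)\ge R(L_j)+R(L_{j+2}+L_{j+4}+\cdots)-1/N.$$

Summing over even and odd $j$ yields $\sum_jR(L_j)\le2B+1$. Fix $j$ with $R(L_j)\le(2B+1)/N$.

Let $X'$ be either $X$ or $X\wedge K$. Then $X'=X\wedge K_j+L_j+Z$, where $Z=(X'-K_{j+1})^+$. Subadditivity, together with (4) for $V=X\wedge K_j+Y+1$, gives

$$-\frac1N\le R(X'+Y)-R(X\wedge K_j+Y)-R(Z)\le\frac{2B+1}N .$$

The same bounds hold for $Y=0$. Subtracting, we obtain $|D(X',Y)-D(X\wedge K_j,Y)|\le(2B+2)/N$ for both choices of $X'$. ∎

**Proof of Theorem 4.** We show $1\Rightarrow5\Rightarrow4\Rightarrow3\Rightarrow2\Rightarrow1$. The first implication follows by applying Lemma 6 to both the true and the empirical distribution. The details are in Appendix A.1.

Assume statement 5 and apply it to the class $\{\theta_0,\theta\}$, which has $\operatorname{Rad}_m\le m^{-1/2}$. It follows that the convex function

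$$\bar F(\theta)=\mathbb E[\hat R_m(\ell(\theta))-\hat R_m(\ell(\theta_0))]$$

is within $\beta_m$ of $F(\theta)-F(\theta_0)$, where $\beta_m\to0$ depends only on $R$ and $\mathcal X$. Each batch supplies an unbiased subgradient of $\bar F$ of norm at most $1$. By (2), the excess risk is at most $2\beta_m+\lfloor n/m\rfloor^{-1/2}$. This proves statement 4.

The implications $4\Rightarrow3\Rightarrow2$ are immediate. Finally, Lemma 5 gives $\tau(1/(2n))\le2^{-j}+4j\mathfrak m_n$ for every $j$, so $2\Rightarrow1$. ∎

## 4 Learnable and Unlearnable Families

From now on $\mathcal X=\mathcal R$ unless stated otherwise.

### 4.1 The Two Ends of a Stratum

For $\phi\in\Phi_{0+}$, let $g_r$ be the piecewise linear function through $(0,0)$, $(r,\phi(r))$ and $(1,1)$. Fröhlich and Williamson (2024, Section 4.8) show that every risk measure with fundamental function $\phi$ lies between $TM_\phi:=\sup_{0<r<1}R_{g_r}$ and $R_\phi$.

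**Theorem 7.** Let $\phi\in\Phi_{0+}$. Then $R_\phi$ is learnable. The risk measure $TM_\phi$ is learnable if and only if $\phi$ consists of at most two linear pieces, in which case $TM_\phi=R_\phi$.

**Proof.** Take $Y,Z$ as in Definition 3. The variable $Y'=Y\vee\chi_{\{Z>0\}}$ is comonotone with $Z$, so

$$R_\phi(Y)+R_\phi(Z)\le R_\phi(Y'+Z)\le R_\phi(Y+Z)+\phi(t).$$

Thus $\tau\le\phi$, and $R_\phi$ is learnable. If $\phi$ has at most two linear pieces, then $\phi=g_r$ for some $r$, and $TM_\phi=R_\phi$.

Otherwise there is $s\in(0,1)$ such that $\phi$ is affine on neither $[0,s]$ nor $[s,1]$. Suppose that $TM_\phi$ is tail additive. Take $Y=\chi_{[0,s)}$ and $Z_n=\chi_{[0,t_n)}/\phi(t_n)$ with $t_n\downarrow0$. Since $g_r\le\phi$, there are $r_n$ with

$$g_{r_n}(s)\to\phi(s),\qquad g_{r_n}(t_n)/\phi(t_n)\to1.$$

We may assume $r_n\to r$. If $r=0$, then $g_{r_n}(s)\to s<\phi(s)$, a contradiction. If $r>0$, the second limit gives $\psi(r)=\psi(0+)$. So $\phi$ is linear on $[0,r]$, and $r<s$. Now $g_r(s)=\phi(s)$ forces $\phi$ to be affine on $[r,1]$, again a contradiction. ∎

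**Example 8.** MaxVar, $\mathbb E\max(X_1,X_2)$ for independent copies of $X$, is $R_\phi$ for $\phi(t)=2t-t^2$. The Dutch risk measure $\mathbb E\max(X,\mathbb EX)$ is the corresponding $TM_\phi$. The two agree on all events and have the same natural domain $\mathcal L^1$. Only MaxVar is learnable.

### 4.2 Divergence Balls

Let $f:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, finite near $1$, and zero exactly at $1$. For a radius $\rho>0$, distributionally robust optimization uses

$$R(X)=\sup\{\mathbb E[qX]:\ q\ge0,\ \mathbb Eq=1,\ \mathbb Ef(q)\le\rho\}.$$

Call $f$ *rapidly varying* if it is eventually infinite, or if $f(cx)/f(x)\to\infty$ as $x\to\infty$ for every $c>1$.

**Theorem 9.** This risk measure is learnable if and only if $f$ is rapidly varying.

The proof is in Appendix A.2. When $f$ is not rapidly varying, an unseen event can use up the whole divergence budget, and so change how the observed losses should be weighted. Hence the Kullback–Leibler, $\chi^2$ and Cressie–Read balls are unlearnable at every radius. The ball for $f(x)=e^{x-1}-x$ is learnable.

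### 4.3 Combining Risk Measures

Fröhlich and Williamson (2024, Section 5) describe many rules for combining two risk measures. Learnability distinguishes between the two simplest.

**Corollary 10.** A convex combination of two learnable risk measures is learnable. If $\phi_1,\phi_2\in\Phi_{0+}$ and neither dominates the other, then $\max(R_{\phi_1},R_{\phi_2})$ is learnable if and only if $\phi_1(t)/\phi_2(t)\to1$ as $t\downarrow0$.

**Proof.** For a convex combination, homogeneity gives $\tau\le\tau_1+\tau_2$.

Let $R$ be the maximum. If $\phi_1/\phi_2\to1$, then $R_{\phi_i}(Z)\ge(1-o(1))R(Z)$ for both $i$, uniformly as $P(Z>0)\to0$. So $R$ inherits tail additivity.

Otherwise, after relabelling, $\phi_2(t_n)\le(1-\delta)\phi_1(t_n)$ for some $\delta>0$ and $t_n\downarrow0$. Choose $s$ with $\phi_2(s)>\phi_1(s)$. The diversification benefit between $\chi_{[0,s)}$ and $\chi_{[0,t_n)}/\phi_1(t_n)$ is then at least $\min\{\delta,\phi_2(s)-\phi_1(s)\}$. ∎

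## 5 Learnability and Norm Equivalence

The Dutch risk measure can be replaced by an equivalent learnable one, namely MaxVar. We now determine when such a replacement exists. An ri space *carries* a risk measure if it is the natural domain of that risk measure.

### 5.1 Spaces That Split into Layers

Let $1=t_0>t_1>\cdots$ tend to $0$. For $X\ge0$, put $a_0=0$ and $a_k=X^*(t_k)$ for $k\ge1$. The $k$th *layer* of $X$ is $X_k=X\wedge a_{k+1}-X\wedge a_k$, and its height is $h_k=a_{k+1}-a_k$. Then

$$X=\sum_kX_k,\qquad 0\le X_k\le h_k,\qquad P(X_k>0)\le t_k,\qquad P(X_k=h_k)\ge t_{k+1}. \tag{5}$$

**Definition 11.** An ri space *splits along* $(t_k)$ if there is $C$ such that $\sum_k\|X_k\|\le C\|X\|$ for all $X\ge0$.

The reverse inequality holds with constant $1$, so splitting says that the norm is an $\ell^1$-sum over layers. The property is preserved by equivalent renorming and by passing to a subsequence of $(t_k)$. By comonotonic additivity, a Lorentz space splits along every sequence.

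Let $s_0=1$ and $s_k=2^{-2^k}$ for $k\ge1$.

**Theorem 12.** Consider an ri space whose fundamental function satisfies $\phi(0+)=0$.

1. It carries a learnable risk measure if and only if it splits along some sequence.
2. It carries a risk measure with $\mathfrak M_n=O(n^{-b})$ for some $b>0$ if and only if it splits along $(s_k)$ and $\phi(t)=O(t^a)$ for some $a>0$.

Both parts follow from two quantitative lemmas. The first uses alternate blocks to pass from asymptotic additivity to an $\ell^1$-sum, in the spirit of the blocking method of Johnson and Zippin (1972). For $t\le1/2$ put $n(t)=\lfloor1/(2t)\rfloor$, so that $n(t)\ge1/(4t)$.

**Lemma 13.** Let $R$ have fundamental function $\phi$. Suppose that $t_1\le1/2$ and $16\,\mathfrak m_{n(t_{k+1})}(R)\le\phi(t_k)$ for all $k\ge1$. Then, for $0\le X\in\mathcal R$,

$$\sum_{k\ge0}R(X_k)\le\Big(8+\sum_{k\ge1}\phi(t_k)\Big)R(X).$$

**Proof.** Let $T_k=X_k+X_{k+2}+\cdots\le X$. Since $P(T_{k+2}>0)\le t_{k+2}$, Lemma 5 with $j=1$ gives

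$$R(T_k)\ge R(T_{k+2})+\tfrac12R(X_k)-\tfrac14\phi(t_{k+1})\big(h_k+R(X)\big).$$

By (5), $\phi(t_{k+1})h_k\le R(X_k)$. Therefore

$$R(X_k)\le4[R(T_k)-R(T_{k+2})]+\phi(t_{k+1})R(X).$$

Sum over $k$. ∎

The second lemma constructs a risk measure that evaluates each layer on a batch just large enough to see it.

**Lemma 14.** Suppose that an ri space splits along $(t_k)$ and that $\phi(t_{k+1})\le\phi(t_k)/2$ for all $k$. Then it carries a risk measure $R$ with

$$\mathfrak M_n(R)\le7\sum_{k\ge0}\phi(t_k)\min\{1,(nt_{k+1})^{-1/2}\}.$$

The proof is in Appendix A.4.

**Proof of Theorem 12.** For necessity, renorm the space by the given risk measure. If $\mathfrak M_n\to0$, a sufficiently sparse sequence satisfies the hypothesis of Lemma 13 and has $\sum_k\phi(t_k)<\infty$. So the space splits.

Suppose that $\mathfrak M_n=O(n^{-b})$. Lemma 2 gives $\phi(t)=O(t^b)$. Put $t_k=s_{Lk}$, so that $t_{k+1}=t_k^{2^L}$ for $k\ge1$. Since $\phi(t)\ge t$, Lemma 13 applies when $L$ is large. Each layer for $(t_k)$ is a sum of $L$ layers for $(s_k)$ and dominates each of them. So the space also splits along $(s_k)$.

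For sufficiency in part 1, pass to a subsequence along which $\phi$ at least halves. The bound in Lemma 14 tends to $0$ by dominated convergence. In part 2, the sequence $t_k=s_{Lk}$ has this halving property for large $L$. With $b=a2^{-L-1}\le1/2$ and $k\ge1$, the $k$th summand is at most $\phi(t_k)(nt_{k+1})^{-b}=O(n^{-b}t_k^{a/2})$. The summand for $k=0$ is $O(n^{-1/2})$. ∎

### 5.2 Implications and Examples

Recall the Marcinkiewicz norm $\|X\|_{M_\phi}=\sup_t\psi(t)\int_0^tX^*$.

**Corollary 15.** No learnable risk measure is carried by $\mathcal L^p$ with $1<p<\infty$, or by $M_\phi$ with $\phi\in\Phi_{0+}$ and $\phi'(0)=\infty$.

**Proof.** Fix $(t_k)$. Choose $u_1>\dots>u_N$ in distinct intervals $(t_{k+1},t_k]$, with $\phi(u_{i+1})\le\phi(u_i)/2$ and $\psi(u_{i+1})\ge2\psi(u_i)$. The nonzero layers of $X=\sum_i\chi_{[0,u_i)}/\phi(u_i)$ are its summands, so $\sum_k\|X_k\|=N$.

In $\mathcal L^p$ we have $\|X\|_p\le2N^{1/p}$, since $X$ is pointwise at most twice its largest summand. In the Marcinkiewicz space,

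$$\|X\|_{M_\phi}=\sup_t\sum_i\min\Big\{\frac{\phi(t)}{\phi(u_i)},\frac{\psi(t)}{\psi(u_i)}\Big\}\le4.$$

As $N$ is arbitrary, neither space splits. ∎

The natural domain of a $\chi^2$ ball is $\mathcal L^2$. That of a Kullback–Leibler ball is the exponential Orlicz space, which is a Marcinkiewicz space. So no equivalent risk measure repairs either of them.

**Example 16.** A space can split without being a Lorentz space. Up to normalization, let

$$N(X)=\sum_kN_k(X),\qquad N_k(X)=\sup_{s_{k+1}\le t\le s_k}t^{-1/2}\int_0^tX^*.$$

By (5), $N_k(X_j)\le\sqrt{s_k}\,h_j$ for $k>j$ and $N_k(X_j)\le\mathbb EX_j/\sqrt{s_{k+1}}$ for $k<j$. Each of these two geometric series is at most $2N_j(X_j)$. Hence $N(X_j)\le5N_j(X)$, so the space splits along $(s_k)$ and has $\phi(t)\asymp\sqrt t$. The layers of $t^{-1/2}$ have $N$-norm at most $10$, while their Lorentz norms tend to infinity.

## 6 The Best Rate in a Stratum

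Lemma 2 gives a rate that no member of a stratum can beat. The spectral member nearly attains it.

Call $\phi$ *heavy* if there are $a<1/2$ and $C_0$ such that $\phi(\lambda t)\le C_0\lambda^a\phi(t)$ whenever $1\le\lambda\le1/t$. Examples are $t^{1/p}$ with $p>2$, and the fundamental function of a Kullback–Leibler ball, which is of order $1/\log(e/t)$.

**Theorem 17.** Let $R$ be any risk measure with fundamental function $\phi\in\Phi_{0+}$.

1. For a universal constant $C$,
$$\mathfrak M_n(R_\phi)\le C\log^2(en)\,r_n(\phi)\le40\,C\log^2(en)\,\mathfrak M_n(R).$$
2. If $\phi$ is heavy, then $\mathfrak M_n(R_\phi)\asymp\phi(1/n)$.
3. If $\mathfrak M_n(R)\le A\,\phi(1/n)$ for all $n$ and some $A\ge1$, then $R(X)\le R_\phi(X)\le576A\,R(X)$ for all $X\ge0$. In particular, $\mathcal R=\Lambda_\phi$.

**Proof.** The upper bounds in parts 1 and 2 are proved in Appendix A.5. The lower bounds are Lemma 2.

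For part 3, choose $t_k$ with $\phi(t_k)=(64A)^{-k}$. For $k\ge1$,

$$16\,\mathfrak m_{n(t_{k+1})}\le16A\,\phi(4t_{k+1})\le\phi(t_k).$$

By (5) and Lemma 13,

$$R_\phi(X)\le\sum_k\phi(t_k)h_k=64A\sum_k\phi(t_{k+1})h_k\le64A\sum_kR(X_k)\le576A\,R(X).$$

The other inequality is (1). ∎

**Remark 18.** The advantage of $R_\phi$ does not come from its smaller domain. The upper bounds use no bound on the size of $\ell(\theta_0)$, only that its risk is finite. For example, the spectral risk measure with the same upper probability as a $\chi^2$ ball has rate $O(n^{-1/2}\log^2n)$ uniformly over all convex problems of finite risk, however large that risk is.

## 7 Conclusion

A law invariant coherent risk measure supports learning on its natural domain exactly when rare losses add to the risk of the rest. The fundamental function determines the best rate available in a stratum up to logarithms. That rate grows with $\phi$, in line with the conjecture of Fröhlich and Williamson. Within a stratum, however, the most pessimistic member is essentially the easiest to learn, and the most optimistic one is unlearnable unless the two coincide. This is a statistical reason to extend an upper probability by its Choquet integral.

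Two quantitative questions remain. We have not determined the exact rate of each individual nonspectral risk measure, and we do not know which logarithmic factors in Theorem 17 are necessary.

## Appendix A. Proofs

### A.1 Proof of Theorem 4, $1\Rightarrow5$

We first control the norm of an empirical distribution. The following is a special case of results of Montgomery-Smith (2002), up to the constant. We include a short proof.

**Lemma 19.** For every ri norm and $X\ge0$, we have $\mathbb E\|\hat X_m\|\le10\|X\|$.

**Proof.** Write the sample as $X^*(U_i)$ with $U_i$ uniform. Let $\Lambda=1\vee\max_{2\le j\le m}j/(mU_{(j)})$, where $U_{(j)}$ is the $j$th smallest value. Then

$$\hat X_m^*\le X^*(U_{(1)})\chi_{[0,1/m)}+X^*(\cdot/\Lambda).$$

The density of $U_{(1)}$ is at most $m$. By (1), the first term therefore has expected norm at most $\psi(1/m)\int_0^{1/m}X^*\le\|X\|$. The second has norm at most $\Lambda\|X\|$. For $\lambda\ge2e$,

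$$P(\Lambda>\lambda)\le\sum_{j\ge2}\binom mj\Big(\frac j{m\lambda}\Big)^j\le\sum_{j\ge2}(e/\lambda)^j\le2(e/\lambda)^2.$$

Hence $\mathbb E\Lambda\le3e<9$. ∎

Fix $\eta\in(0,1)$, and put $X=\ell(\theta_0)$ and $Y_\theta=\ell(\theta)-X$. Let $B=20/\eta$ and take $K$ from Lemma 6. By Lemma 19, $\|\hat X_n\|_{\mathcal X}\le B$ with probability at least $1-\eta$. On this event, Lemma 6 applies to both the true and the empirical distribution, for all $\theta$. Off the event, the supremum in statement 5 is at most $2$.

Let $V_\theta=X\wedge K+Y_\theta+1$, which takes values in $[0,L]$ with $L=K+2$. The expectation in statement 5 is at most

$$4\eta+2\,\mathbb E\sup_\theta|\hat R_n(V_\theta)-R(V_\theta)|. \tag{6}$$

Let $W$ be the supremum over $\theta$ of the $\mathcal L^1$ distance between the empirical and true quantile functions of $V_\theta$. These functions differ by more than $\eta$ on a set of measure at most $W/\eta$. So the supremum in (6) is at most $\eta+L\,\phi(1\wedge W/\eta)$.

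The same $\mathcal L^1$ distance is obtained from the survival functions. Cover $[0,L]$ by intervals of length $\epsilon\le1$, and put $b_j(v)=(v-j\epsilon)^+\wedge\epsilon$. On each interval, a function $h$ satisfies $\int|h|\le|\int h|+\epsilon\operatorname{osc}h$. A difference of survival functions has total variation at most $2$. Writing $P_n$ for the empirical measure, we obtain

$$W\le2\epsilon+\sum_{0\le j<L/\epsilon}\sup_\theta|(P_n-P)b_j(V_\theta)|.$$

Apply symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) to $b_j(V_\theta)-b_j(V_{\theta_0})$, and the variance bound to $b_j(V_{\theta_0})$. This gives

$$\mathbb EW\le2\epsilon+\lceil L/\epsilon\rceil\,(4\operatorname{Rad}_n+n^{-1/2}).$$

Since $\phi(0+)=0$, we can choose $\epsilon$, and then $\delta$, so that $L\,\mathbb E\phi(1\wedge W/\eta)\le\eta$. These choices do not depend on the problem. Then (6) is at most $8\eta$, and $\eta$ was arbitrary. ∎

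### A.2 Proof of Theorem 9

Call $q$ feasible if it lies in the divergence ball.

*Sufficiency.* A rapidly varying $f$ is superlinear. So the feasible densities are uniformly integrable, and $\phi(0+)=0$. Fix $\eta\in(0,1)$. Rapid variation gives $M<\infty$ such that

$$f\big((1-\eta)x\vee1\big)\le M+\eta^2f(x)\qquad\forall x\ge0.$$

Take $Y,Z$ as in Definition 3, let $A=\{Z>0\}$, and let $q_1,q_2$ be feasible. Define

$$q=(1-\eta)q_2\vee1\ \text{ on }A,\qquad q=(1-\eta)q_1+\eta\gamma\ \text{ off }A,$$

where the constant $\gamma$ makes $\mathbb Eq=1$. Since $\mathbb E[q_i\chi_A]\le\phi(t)$, we have $\gamma\to1$ uniformly as $t\to0$. By convexity, for all small $t$,

$$\mathbb Ef(q)\le Mt+\eta^2\rho+(1-\eta)\rho+\eta f(\gamma)\le\rho.$$

So $q$ is feasible. Also,

$$\mathbb E[q(Y+Z)]\ge(1-\eta)\big(\mathbb E[q_1Y]-\phi(t)+\mathbb E[q_2Z]\big).$$

Taking suprema over $q_1,q_2$ gives $\tau(t)\le2\eta+\phi(t)$ for small $t$. Hence $R$ is tail additive.

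*Necessity.* Suppose that $f$ is not rapidly varying. Then $f$ is finite on $[1,\infty)$, and $f(cx_n)\le Cf(x_n)$ for some $c>1$, $C<\infty$ and $x_n\to\infty$.

If $f$ grows only linearly, then $1-\delta+\delta\chi_A/P(A)$ is feasible for a fixed small $\delta$ and all small $P(A)>0$. Thus $\phi(0+)\ge\delta$, and $R$ is not tail additive.

Now let $f$ be superlinear. Put $t_n=\rho/f(x_n)$, so that $t_nx_n\to0$. Let $A_n=[0,t_n)$ and $E=[1/2,1]$. For fixed $\eta\in(0,1)$, consider the density equal to $(1-\eta)x_n$ on $A_n$ and constant elsewhere. Its divergence is at most $(1-\eta)\rho+o(1)$, so it is eventually feasible. Hence $\liminf\phi(t_n)/(t_nx_n)\ge1$.

Suppose that $R$ is tail additive. Applying this to $\chi_E$ and $\chi_{A_n}/\phi(t_n)$ gives feasible $q_n$ with

$$\mathbb E[q_n\chi_E]\to\phi(1/2),\qquad\mathbb E[q_n\chi_{A_n}]\ge(1-\eta_n)t_nx_n,$$

where $0\le\eta_n\to0$. Convexity gives

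$$f(x_n)-f((1-\eta_n)x_n)\le\eta_n\frac{f(cx_n)-f(x_n)}{c-1}=o(f(x_n)).$$

By Jensen's inequality, $\mathbb E[f(q_n)\chi_{A_n}]\ge\rho-o(1)$. It follows that $\mathbb E[f(q_n)\chi_E]\to0$, and Jensen's inequality on $E$ gives $\mathbb E[q_n\chi_E]\to1/2$. But $\phi(1/2)>1/2$, because $f$ is continuous at $1$ and $\rho>0$. This is a contradiction. ∎

### A.3 Mixing Batch Sizes

The remaining upper bounds use the randomized multilevel estimator of Blanchet and Glynn (2015), which Levy et al. (2020) applied to robust optimization.

**Lemma 20.** Consider a convex problem. Suppose that at each $\theta$ there are finitely many estimators $H_k$, computed from $m_k\le n/2$ samples, with $\mathbb E\|H_k\|^2\le v_k^2$. Suppose also that $\sum_k\mathbb EH_k$ is within $\beta$ of a subgradient of $F$ at $\theta$. Then a learner using at most $n$ samples has excess risk at most

$$2\beta+4\sum_kv_k\sqrt{m_k/n}.$$

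**Proof.** If there are no estimators, every point has excess risk at most $\beta$. Otherwise take all $v_k>0$, and put $S=\sum_kv_k\sqrt{m_k}$ and $N=\sum_kv_k/\sqrt{m_k}$.

At each step, draw $k$ with probability $p_k=v_k/(N\sqrt{m_k})$ and use $H_k/p_k$, computed from fresh samples. Its second moment is at most $NS$. Its expected sample cost is $S/N\le n/2$.

Run $T=\lfloor nN/(2S)\rfloor\ge nN/(4S)$ steps. By (2), the excess risk is at most $\beta+2S/\sqrt n$. The total cost is at most $n$ with probability at least $1/2$, and this event depends only on the indices $k$. Draw the indices in advance, conditioned on this event. Since $F(\hat\theta)-\inf F$ is nonnegative, the conditioning at most doubles its expectation. ∎

### A.4 Proof of Lemma 14

*Building blocks.* Let $\|\cdot\|'$ be the associate norm, so that $\|X\|=\sup\{\mathbb E[qX]:q\ge0,\ \|q\|'\le1\}$ for $X\ge0$. Define

$$V_k(X)=\sup\{\mathbb E[qX]:\ q\ge0,\ \|q\|'\le2,\ \mathbb Eq=\phi(t_k)\}.$$

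Then $V_k/\phi(t_k)$ is a risk measure. For $X\ge0$,

$$V_k(X)\le2\|X\|,\qquad V_k(X)\ge\|X\|\ \text{ if }P(X>0)\le t_k. \tag{7}$$

For the second bound, restrict any $q\ge 0$ with $\|q\|'\le1$ to $\{X>0\}$. Its mass is then at most $\phi(t_k)$. Adding a constant in $[0,1]$ makes it admissible for $V_k$.

Let $m_k=\lfloor3/t_{k+1}\rfloor>2/t_{k+1}$ and $W_k(X)=\mathbb EV_k(\hat X_{m_k})$. Then $W_k/\phi(t_k)$ is also a risk measure.

Write $\psi_k=\psi(t_k)$. Select indices by setting $k_1=0$ and letting $k_{i+1}$ be the least $k>k_i$ with $\psi_{k+1}>2\psi_{k_i+1}$. If there is none, put $k_{i+1}=\infty$ and stop. Let $\mathcal K$ be the set of finite $k_i$, and define

$$R=\sum_{k\in\mathcal K}W_k\Big/\sum_{k\in\mathcal K}\phi(t_k).$$

This is a risk measure, and the denominator lies in $[1,2]$. We show that $R$ is equivalent to the given norm.

*Upper bound.* Fix a layer $X_j$ of $X\ge0$. We consider three ranges of $k\in\mathcal K$.

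- For $k>j$, we have $W_k(X_j)\le\phi(t_k)h_j$. These terms sum to at most $2\phi(t_{j+1})h_j\le2\|X_j\|$.
- For $k=j$, (7) and Lemma 19 give $W_j(X_j)\le20\|X_j\|$.
- For $k<j$, (7) and the triangle inequality give $W_k(X_j)\le2m_k\phi(1/m_k)\mathbb EX_j\le6\psi_{k+1}\mathbb EX_j$. By the choice of $\mathcal K$ and (1), these terms sum to at most $12\psi_j\mathbb EX_j\le12\|X_j\|$.

By monotone convergence, each $W_k$ is countably subadditive on nonnegative variables. Hence $R(X)\le34\sum_j\|X_j\|\le34C\|X\|$, where $C$ is the splitting constant.

*Lower bound.* Fix $k=k_i$ and write $m=m_k$. We first treat the layer $X_k$. By Markov's inequality, $U_{(j)}\le2j/m$ with probability at least $1/2$. So the $j$th largest of $m$ observations of $X_k$ has mean at least $\frac12X_k^*(2j/m)$.

For $u\in[(j-1)/m,j/m)$, this is at least $\frac12X_k^*(4u)$. Indeed, $2j/m\le4u$ when $j\ge2$, and $X_k^*(2/m)=h_k$. Jensen's inequality, (7) and the dilation bound in (1) now give

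$$W_k(X_k)\ge V_k\big(\tfrac12X_k^*(4\,\cdot)\big)\ge\tfrac18\|X_k\|.$$

Next consider the sum $L_i=\sum_{k_i<j<k_{i+1}}X_j$ of the skipped layers. Every nonzero value $p=P(L_i>x)$, $x\ge0$, satisfies $p\le t_{k+1}$ and $\psi(p)\le2\psi_{k+1}$. So (1) gives $\|L_i\|\le2\psi_{k+1}\mathbb EL_i$.

Since $mp\le3$, we also have $1-(1-p)^m\ge mp/4$. Thus the largest of $m$ observations of $L_i$ has mean at least $m\,\mathbb EL_i/4$. Keeping only that observation and using (7), we get

$$W_k(L_i)\ge\tfrac14m\,\phi(1/m)\,\mathbb EL_i\ge\tfrac14\psi_{k+1}\mathbb EL_i\ge\tfrac18\|L_i\|.$$

By monotonicity,

$$\|X\|\le\sum_i\big(\|X_{k_i}\|+\|L_i\|\big)\le16\sum_{k\in\mathcal K}W_k(X)\le32R(X).$$

*Rate.* The function $\theta\mapsto W_k(\ell(\theta))$ is the expectation of a convex $\phi(t_k)$-Lipschitz function computed from $m_k$ samples. It therefore has an unbiased subgradient estimator of norm at most $\phi(t_k)$.

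Apply Lemma 20 to the indices $k\in\mathcal K$ with $m_k\le n/2$. The omitted terms contribute bias at most $\sum_{m_k>n/2}\phi(t_k)$. The excess risk is therefore at most $4\sum_k\phi(t_k)\min\{1,\sqrt{m_k/n}\}$. Since $m_k\le3/t_{k+1}$ and $4\sqrt3<7$, the lemma follows. ∎

### A.5 Proof of the Upper Bounds in Theorem 17

Define

$$\kappa_m=\int_0^1\min\{1,(mt)^{-1/2}\}\,d\phi(t)=m^{-1/2}+\frac12\int_{1/m}^1\frac{\phi(t)}{\sqrt{mt}}\,\frac{dt}t, \tag{8}$$

where the second form follows by partial integration. The sequence $\sqrt m\,\kappa_m$ is nondecreasing, and $\kappa_m\le\log(em)\,r_m(\phi)$.

Fix $\theta$, and let $g$ be a subgradient of $\ell$ at $\theta$ with $\|g\|\le1$. Breaking ties by independent randomization, write $\ell(\theta)=\ell(\theta)^*(U)$ with $U$ uniform. By the Hardy–Littlewood inequality, $G=\mathbb E[\phi'(U)g]$ is a subgradient of $F$ at $\theta$.

Sort a batch of size $m$ by decreasing loss, with the same tie-breaking, and let $g_{[j]}$ be the subgradient of rank $j$. Put

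$$\hat G_m=\sum_{j=1}^mw_jg_{[j]},\qquad w_j=\phi(j/m)-\phi((j-1)/m).$$

*Bias.* Conditioning on one observation gives $\mathbb E\hat G_m=\mathbb E[(B_m\phi)'(U)g]$, where $B_m\phi(u)=\mathbb E\phi(\operatorname{Bin}(m,u)/m)$ is the Bernstein polynomial.

Write $\phi=\int\phi_t\,\nu(dt)$, with $\phi_t(u)=u\wedge t$ and $\nu$ a nonnegative measure on $(0,1]$. The function $(B_m\phi_t)'$ takes values in $[0,1]$ and has integral $t$. Hence

$$\|\phi_t'-(B_m\phi_t)'\|_1=2\,\mathbb E\big(t-\operatorname{Bin}(m,t)/m\big)^+\le\min\{2t,\sqrt{t/m}\}\le2\int_0^t\min\{1,(mu)^{-1/2}\}\,du.$$

Integrating against $\nu$ gives $\|\mathbb E\hat G_m-G\|\le2\kappa_m$.

*Variance.* Delete the observation of rank $j$, and give the others the weights $w_1,\dots,w_{m-1}$. This changes $\hat G_m$ by at most $2w_j$. The Efron–Stein inequality, used similarly by Levy et al. (2020), bounds the variance by $4\|w\|_2^2$. With $w_{m+1}=0$,

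$$\|w\|_2\le\sum_j(w_j-w_{j+1})\sqrt j\le\sum_jw_j/\sqrt j\le\kappa_m.$$

Together with the bias bound, this gives $\mathbb E\|\hat G_m-G\|^2\le8\kappa_m^2$.

*Rate.* The case $n=1$ is trivial. For $n\ge2$, apply Lemma 20 with $H_0=\hat G_1$ and $H_k=\hat G_{2^k}-\hat G_{2^{k-1}}$ for $2\le2^k\le n/2$, using nested batches. We may take $v_k=7\kappa_{2^k}$ and $\beta=2\kappa_{2^K}$, where $2^K>n/4$ is the largest batch size. Thus

$$\mathfrak M_n(R_\phi)\le36\sum_{2^k\le n/2}\kappa_{2^k}\sqrt{2^k/n}.$$

Each summand is at most $\kappa_n$, which proves part 1.

If $\phi$ is heavy, (8) gives $\kappa_m=O(\phi(1/m))$. For $m\le n$ we also have $\phi(1/m)\le C_0(n/m)^a\phi(1/n)$. Since $a<1/2$, the sum is dominated by a geometric series and is $O(\phi(1/n))$. This proves part 2. ∎
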